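\documentclass{amsart}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bs}{{\overline\sigma}}
\newcommand{\us}{{\underline\sigma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
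\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[The embedding error in high dimension]{On the Error of Embedding
  Brownian Stopper-Controller Games in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
  In 2020, Martin Larsson, Marvin M\"uller and Josef Teichmann showed
  that certain stopper-controller games are solved by a European control
  problem whose value function dominates the stopping payoff. We ask how
  close such a problem can come to an arbitrary game with $1$-Lipschitz
  payoff when the dimension $d$ is large. The state is a Brownian motion
  on $[0,T]$ whose scalar volatility is controlled within
  $[\us,\bs]\subset(0,\infty)$. Suppose that the European payoff may have
  Lipschitz constant $L_d$, where $L_d\to\infty$ and $\log L_d=o(d^{1/3})$.
  We prove that the worst-case error is asymptotic to
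  $\frac12\us\sqrt{dT}$ if the controller opposes the stopper, and to
  $\frac{\us\bs}{\us+\bs}\sqrt{dT}$ if they cooperate. Explicit European
  payoffs attain both constants. For a known volatility $\sigma$ the
  constant $\sigma/2$ persists whenever $\log L_d=o(d)$, and payoffs with
  unrestricted Lipschitz constant improve on it by a factor between
  $3\sqrt3/4$ and $\sqrt e$.
\end{abstract}

\maketitle
\allowdisplaybreaks
\tableofcontents

\section{Introduction}

Benjamin Jourdain and Claude Martini \cite{JM01,JM02} associated with a
European payoff $g$ an American payoff, namely the infimum over time of
the European price function. They showed that the two options have the
same price in the continuation region if this infimum is attained along
a continuous curve, and they used this to approximate the American put.
In ``Stopper-Controller Games embedded in Single-Player Control
Problems'', see \cite{LMT}, Martin Larsson, Marvin M\"uller and Josef
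Teichmann carried the construction over to several dimensions and to
non-linear expectations. They point to approximations in this generality
as a possible application.

Such an approximation starts from a given stopping payoff $f$ and looks
for a $g$ whose value function stays above $f$. The value of $g$ is then
an upper bound for the value of the game. For linear expectations,
S\"oren Christensen \cite{C14} minimized this bound numerically and
found it very accurate for put options on up to fifteen assets. S\"oren
Christensen, Jan Kallsen and Matthias Lenga \cite{CKL} gave a criterion
for exactness in the one-dimensional Black-Scholes model. They also
note that the analyticity results of \cite{JM01} rule out a European
representation for some payoffs, and that \cite{C14} leaves the size of
the gap open. We know of no published estimate of how the gap depends
on the dimension, or of whether a controller helps to close it. These
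are the questions treated here.

One half of the answer takes a few lines. Let $B$ be a standard Brownian
motion in $\R^d$ and let $f$ be $1$-Lipschitz. The obvious choice
$g=f+\sqrt{dT}$ overprices by at most $\sqrt{dT}$. Take instead
\[
  g(x):=f(x/2)+|x|/2 .
\]
Since $B_s$ is symmetric, for all $s$ and $y$ we have
\[
  \EE[g(y+B_s)]\ge f(y)+\tfrac12\EE\big[|y+B_s|-|y-B_s|\big]=f(y),
\]
while $\EE[g(B_T)]\le\EE[f(B_{T/4})]+\frac12\sqrt{dT}$. Hence $g$
overprices by at most $\frac12\sqrt{dT}$, even when compared with a
holder who simply stops at time $T/4$.

We show that this payoff is asymptotically optimal in the worst case
over $f$, among all European payoffs with Lipschitz constant $e^{o(d)}$.
Some restriction is needed for this statement. Without one the order is
still $\sqrt{dT}$, but the constant drops from $1/2$ into the range from
$1/(2\sqrt e)\approx0.303$ to $2/(3\sqrt3)\approx0.385$.

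Our main result concerns games in which a controller chooses a
volatility in $[\us,\bs]$, common to all coordinates. For European
payoffs with Lipschitz constants $L_d\to\infty$, $\log L_d=o(d^{1/3})$,
the sharp constant is $\us/2$ if the controller opposes the stopper and
$\us\bs/(\us+\bs)$ if they cooperate. It follows that some payoffs are
approximated by the corresponding embedded payoffs of \cite{LMT} no
better, asymptotically, than by a constant.

The lower bounds rest on a mismatch between two ways of reaching a set.
The stopper has to come close to the set along the path. A European
payoff only sees the set after convolution with a Gaussian. A random
cloud of $e^{\kappa d}$ points can stay at distance of order $\sqrt d$
from the path and still look Gaussian after convolution. The second
property is the soft covering phenomenon of Aaron Wyner \cite{W75} and
of Te Sun Han and Sergio Verd\'u \cite{HV93}. Its sup-norm form is
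treated, for finite alphabets, by Lei Yu and Vincent Tan \cite{YT}.
Closely related smoothing bounds for lattices, in which a factor
$\sqrt e$ also appears, are in \cite{MR07,DDRT}. Soft covering does not
suffice in the presence of a controller, whose strategy may depend on
the point of the cloud from which the process starts. We overcome this
by a uniform law of large numbers for non-linear value functions
(Proposition~\ref{prop:lln}), which holds for every $\kappa$ above the
Shannon capacity of the least noisy model.

Section~\ref{sec:main} contains the setup, the main results and the
explicit European payoffs. The unfavourable stopping payoffs are built
in Section~\ref{sec:codes}. We then treat the linear benchmark case in
Section~\ref{sec:lin} and uncertain volatility in
Section~\ref{sec:nonlin}. Appendix~\ref{sec:notation} lists notation and
the standard Gaussian facts that we use.

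\section{On dominating payoffs in a nonlinear framework}
\label{sec:main}

\subsection{Setup}
We fix $T>0$ and $0<\us\le\bs$, independently of the dimension $d$. Let
$X$ be the coordinate process on the Skorokhod space of $\R^d$-valued
paths on $[0,\infty)$ that start at $0$, with its raw filtration. Let
$\cP$ be the set of laws under which $X$ is a continuous martingale with
\[
  \mathrm d\langle X^i,X^j\rangle_t=\delta_{ij}\,\sigma_t^2\dd t,
  \qquad \sigma_t\in[\us,\bs].
\]
Quadratic variation can be computed path by path, so we may fix one
progressively measurable $[\us,\bs]$-valued process $(\sigma_t)$ that
serves for all $\PP\in\cP$. Set
\[
  \cE^+[\xi]:=\sup_{\PP\in\cP}\EE^\PP[\xi],\qquad
  \cE^-[\xi]:=\inf_{\PP\in\cP}\EE^\PP[\xi].
\]
Statements in which the sign is omitted hold for either sign. Both maps
are monotone and positively homogeneous, and
$\cE[\xi+\xi']\le\cE[\xi]+\cE^+[\xi']$. For a Lipschitz function
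$g\colon\R^d\to\R$ the European value function is
\[
  v_g(s,x):=\cE[g(x+X_s)],
\]
where $s$ is the \emph{time to maturity}. We use three properties of the
model. Here and below, $\gamma_s$ is the centered Gaussian law with
covariance $sI_d$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:dpp} \emph{Dynamic programming}
  \cite[Theorem 2.1(ii)]{NN}. For every stopping time $\tau\le s$,
  \[v_g(s,x)=\cE[v_g(s-\tau,x+X_\tau)].\]
\item\label{p:scale} \emph{Scaling.} For $\lambda>0$, the variables
  $\lambda X_s$ and $X_{\lambda^2s}$ have the same set of laws as $\PP$
  ranges over $\cP$.
\item\label{p:clock} \emph{Time change.} Define the stopping time
  $\tau_r\in[r/\bs^2,r/\us^2]$ by $\int_0^{\tau_r}\sigma_t^2\dd t=r$. By
  L\'evy's theorem, $B_r:=X_{\tau_r}$ is a standard Brownian motion under
  every $\PP\in\cP$. Since $\tau_{\bs^2s}\ge s$, Jensen's inequality
  gives $\cE^+[\psi(X_s)]\le\int\psi\dd\gamma_{\bs^2s}$ for convex
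  $\psi\ge0$.
\end{enumerate}

\subsection{Value functions and the embedding error}
The value of the game with Lipschitz payoff $f$ is
\[
  u_f:=\sup_{\tau\le T}\cE[f(X_\tau)],
\]
where $\tau$ runs over stopping times. For the sign $+$ the players
cooperate. For the sign $-$ they are opponents, and $-u_f$ is the value
called $w$ in \cite[Section 5]{LMT}, for the payoff $-f$.

We say that $g$ \emph{dominates} $f$ if $v_g(s,x)\ge f(x)$ for all
$(s,x)\in[0,T]\times\R^d$. In that case $u_f\le v_g(T,0)$ by
\ref{p:dpp}, as in \cite[Proposition 2.3]{LMT}. For $L\in[1,\infty]$ put
\begin{align*}
  \pi_f(L)&:=\inf\{v_g(T,0)\colon g\text{ is $L$-Lipschitz and dominates }f\},\\
  \Gamma_d(L)&:=\sup\{\pi_f(L)-u_f\colon f\text{ is $1$-Lipschitz}\},
\end{align*}
where $L=\infty$ admits all Lipschitz functions. In the linear case
$\pi_f$ is the price of the cheapest dominating European option of
\cite{C14,CKL}, among those whose delta is bounded by $L$. We write
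$\Gamma_d^\pm$ when the sign matters, and set
\[
  c_-:=\frac{\us}{2},\qquad c_+:=\frac{\us\,\bs}{\us+\bs}.
\]

\begin{theorem}\label{thm:main}
  Let $L_d\to\infty$ with $\log L_d=o(d^{1/3})$. Then
  \[
    \lim_{d\to\infty}\frac{\Gamma^\pm_d(L_d)}{\sqrt{dT}}=c_\pm .
  \]
  For the sign $-$, the condition $L_d\to\infty$ can be relaxed to
  $L_d\ge1$.
\end{theorem}

Call a payoff $\tilde f$ \emph{$L$-embedded} if
$\tilde f=\inf_{s\le T}v_g(s,\cdot)$ and $u_{\tilde f}=v_g(T,0)$ for some
$L$-Lipschitz $g$. This is the situation of \cite[Theorem 2.6]{LMT} at
the initial point. Constants are $L$-embedded.

\begin{corollary}\label{cor:dist}
  Let $L_d\ge1$, $\log L_d=o(d^{1/3})$ and $0<\delta<c_\pm\sqrt T$. There
  are $1$-Lipschitz payoffs $f_d\colon\R^d\to[0,\delta\sqrt d]$ whose
  uniform distance from the set of $L_d$-embedded payoffs is
  $(\frac12-o(1))\,\delta\sqrt d$. In particular, the constant
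  $\frac12\delta\sqrt d$ is an asymptotically best approximation.
\end{corollary}

\begin{theorem}\label{thm:lin}
  Assume that $\us=\bs=\sigma$.
  \begin{enumerate}[label=(\roman*)]
  \item If $L_d\ge1$ and $\log L_d=o(d)$, then
    $\Gamma_d(L_d)/\sqrt{dT}\to\sigma/2$.
  \item Without a bound on the Lipschitz constant,
    \[
      \frac{\sigma}{2\sqrt e}
      \le\liminf_{d\to\infty}\frac{\Gamma_d(\infty)}{\sqrt{dT}}
      \le\limsup_{d\to\infty}\frac{\Gamma_d(\infty)}{\sqrt{dT}}
      \le\frac{2\sigma}{3\sqrt3}.
    \]
    The lower bound remains true if all Borel functions $g$ are admitted.
  \end{enumerate}
\end{theorem}

\begin{remark}
  These are worst-case statements, so they do not conflict with the
  numerical results in \cite{C14}. In our driftless and undiscounted
  model a convex $f$ dominates itself and has no gap at all. We do not
  determine the exact constant in Theorem~\ref{thm:lin}(ii). For
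  $\us<\bs$ we prove no lower bound beyond the range
  $\log L_d=o(d^{1/3})$.
\end{remark}

\subsection{Explicit dominating payoffs}

\begin{proposition}\label{prop:upper}
  For every $d\ge1$ the following hold.
  \begin{enumerate}[label=(\roman*)]
  \item $\Gamma_d^-(1)\le c_-\sqrt{dT}+\bs\sqrt T$. The last term can be
    dropped if $\us=\bs$.
  \item $\Gamma_d^+(N+2)\le(1+\frac1N)\,c_+\sqrt{dT}+2(N+1)\bs\sqrt T$
    for all $N\ge1$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $f$ be $1$-Lipschitz and $(s,y)\in[0,T]\times\R^d$.

  (i) The case $\us=\bs$ is the computation in the introduction. In
  general take
  \begin{equation}\label{eq:gminus}
    g(x):=f(x/2)+|x|/2+\bs\sqrt T .
  \end{equation}
  Write $y=|y|\,n$ with a unit vector $n$. The vectors $y+X_s$ and
  $y-X_s$ have components of equal length orthogonal to $n$, so their
  norms differ by at most $2|n\cdot X_s|$. Hence
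  \[
    g(y+X_s)\ge f(y)-|n\cdot X_s|+\bs\sqrt T ,
  \]
  and $g$ dominates $f$. The constant volatility $\us$ gives
  \[
    v_g(T,0)\le\int f\dd\gamma_r+\tfrac12\us\sqrt{dT}+\bs\sqrt T,
    \qquad r:=\us^2T/4 .
  \]
  By \ref{p:clock}, $\int f\dd\gamma_r=\cE^-[f(X_{\tau_r})]\le u_f$.

  (ii) Let $\lambda:=\bs/(\us+\bs)$ and $R:=\bs\sqrt{dT}$, so that
  $\lambda\us=(1-\lambda)\bs=c_+$. The function
  \begin{equation}\label{eq:gplus}
    g(x):=f(\lambda x)+(1+\tfrac1N)(1-\lambda)R
    +(N+1)\big(|x|+\bs\sqrt T-R\big)^+
  \end{equation}
  is $(N+2)$-Lipschitz. Put $m:=(|y|^2+\bs^2sd)^{1/2}$. Under a constant
  volatility $\varsigma$,
  \[
    \EE[f(\lambda(y+X_s))]\ge
    f(y)-\big((1-\lambda)^2|y|^2+\lambda^2\varsigma^2sd\big)^{1/2}.
  \]
  If $m\le(1+\frac1N)R$, choose $\varsigma=\us$. The square root equals
  $(1-\lambda)m$ and is covered by the second term of $g$. Otherwise
  choose $\varsigma=\bs$. The square root is then at most $m$, and by
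  \eqref{eq:norm} the third term of $g$ has expectation at least
  $(N+1)(m-R)\ge m$. So $g$ dominates $f$. Finally,
  $\cE^+[f(\lambda X_T)]=\cE^+[f(X_{\lambda^2T})]\le u_f$ by
  \ref{p:scale}, and $\cE^+[(|X_T|+\bs\sqrt T-R)^+]\le2\bs\sqrt T$ by
  \ref{p:clock} and \eqref{eq:norm}.
\end{proof}

With $N=\min\{L_d-2,d^{1/4}\}$ we obtain the upper bounds in
Theorem~\ref{thm:main} and Theorem~\ref{thm:lin}(i).

\begin{remark}
  Suppose the covariance matrix of $X$ is controlled in an arbitrary
  non-empty Borel set $\Theta$ of matrices $0\le A\le\bs^2I_d$. The proof
  of (i) shows that \eqref{eq:gminus} still dominates $f$, for either
  sign. By scaling, it overprices by at most
  $\frac12(T\sup_{A\in\Theta}\tr A)^{1/2}+\bs\sqrt T$. Our lower bounds
  use \ref{p:clock} and are confined to scalar volatility.
\end{remark}

\section{Random Codes and Stopping Payoffs}
\label{sec:codes}

\subsection{Setup}
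Fix $a,r,\kappa,\delta>0$ and $\eps\in(0,1)$, independently of $d$, and
put
\[
  b:=a+r,\qquad \kappa_0:=\tfrac12\log(b/r),\qquad
  M:=\lceil e^{\kappa d}\rceil .
\]
The number $\kappa_0$ is the capacity of the Gaussian channel with power
$a$ and noise variance $r$. Let $Y_1,\dots,Y_M$ be independent with law
$\gamma_a$, and let $\mu$ be their empirical measure. Define
\[
  S:=\{y\colon \big||y|^2-ad\big|\le\eps ad\},\qquad
  \cC:=S\cap\{Y_1,\dots,Y_M\},
\]
and the $1$-Lipschitz payoff
\begin{equation}\label{eq:f}
  f(x):=\big(\delta\sqrt d-\dist(x,\cC)\big)^+ .
\end{equation}
A statement holds \emph{with high probability} if it holds on a set of
samples whose probability tends to one as $d\to\infty$.

\subsection{The value of the game}

\begin{lemma}\label{lem:avoid}
  If $\delta<\sqrt{(1-\eps)a}\,e^{-\kappa}$, then with high probability
  $\mu(S)\ge1-d^{-1/2}$ and $u_f\le d^{1/3}$.
\end{lemma}
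\begin{proof}
  Chebyshev's inequality gives $\EE[\mu(S^c)]\le2/(\eps^2d)$, which
  implies the first claim.

  Let $q:=\delta/\sqrt{(1-\eps)a}<e^{-\kappa}$. Fix $x$ and a line
  through $0$ and $x$. If $Y_i\in S$ and $|Y_i-x|\le\delta\sqrt d$, then
  the uniformly distributed unit vector $Y_i/|Y_i|$ is within distance
  $q$ of this line. The squared distance has a density proportional to
  $t^{(d-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t=q^2t'$ shows
  that the event has probability at most $q^{d-1}$. Thus
  \[
    \EE[f(x)]\le\delta\sqrt d\,Mq^{d-1}\le e^{-cd}
  \]
  for large $d$, uniformly in $x$.

  Let $h:=\bs^2T/d$. By \ref{p:clock},
  \[
    \sup_{t\le T}f(X_t)\le\sum_{j=0}^{d-1}f(B_{jh})
    +\max_{0\le j<d}\,\sup_{t\le h}|B_{jh+t}-B_{jh}| .
  \]
  By Doob's inequality, the fourth moment of the last term is at most
  $d\,(4/3)^4d(d+2)h^2=O(d)$ under every $\PP\in\cP$. Hence
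  $u_f\le\sum_j\int f\dd\gamma_{jh}+O(d^{1/4})$. The sum has expectation
  at most $de^{-cd}$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Smoothing of the code}
Let $\varphi_s$ be the density of $\gamma_s$ and put
$\ell(x,y):=\varphi_r(x-y)/\varphi_b(x)$. Then $\EE[\ell(x,Y_1)]=1$, and
$\int\ell(\cdot,y)\,\mu(\mathrm dy)$ is the density of $\mu*\gamma_r$ with
respect to $\gamma_b$. The next lemma is the Gaussian form of the soft
covering results in \cite{W75,HV93,YT}. We include its proof for
completeness.

\begin{lemma}\label{lem:cover}\leavevmode
  \begin{enumerate}[label=(\roman*)]
  \item If $\kappa>\kappa_0$, there is $c>0$ such that with high
    probability $\|\mu*\gamma_r-\gamma_b\|_1\le e^{-cd}$.
  \item If $\kappa>\kappa_0+\frac{1+\eps}2$, then with high probability
    $\int_S\ell(x,y)\,\mu(\mathrm dy)\le1+2\eps$ for all $x\in\R^d$.
  \end{enumerate}
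\end{lemma}
\begin{proof}
  (i) Let $H:=e^{\kappa'd}$ with $\kappa_0<\kappa'<\kappa$, and split
  $\ell=\ell\1_{\ell\le H}+\ell\1_{\ell>H}$. For fixed $x$ the first
  part, evaluated at $Y_1$, has variance at most $H$. Integrating over
  $x$ with respect to $\gamma_b$, we get
  \[
    \EE\|\mu*\gamma_r-\gamma_b\|_1\le\sqrt{H/M}+2\PP[\ell(Y_1+W,Y_1)>H],
  \]
  where $W\sim\gamma_r$ is independent of $Y_1$. Now
  \[
    \log\ell(Y_1+W,Y_1)=\kappa_0d+\frac{|Y_1+W|^2}{2b}-\frac{|W|^2}{2r},
  \]
  and each fraction is half a $\chi^2_d$ variable. So both terms of the
  bound are exponentially small, and Markov's inequality applies.

  (ii) Completing the square gives
  \[
    \ell(x,y)=\exp\Big(\kappa_0d+\frac{|y|^2}{2a}
    -\frac{a}{2br}\Big|x-\frac bay\Big|^2\Big).
  \]
  For $y\in S$, the function $\ell(\cdot,y)$ is therefore bounded by
  $H:=e^{(\kappa_0+(1+\eps)/2)d}$, is $CH$-Lipschitz, and is at most $1$
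  outside the ball of radius $C\sqrt d$ around $0$. For fixed $x$,
  Chernoff's bound shows that the integral in (ii) exceeds $1+\eps$ with
  probability at most $\exp(-\eps^2M/(3H))$. This is doubly exponentially
  small. A union bound over an $\eps/(CH)$-net of the ball, which needs
  only $e^{O(d^2)}$ points, proves the claim.
\end{proof}

To apply part (i) we have to pass to bounded European payoffs. Let
$\cG_K$ be the set of Lipschitz functions from $\R^d$ to $[1,K]$.

\begin{lemma}\label{lem:trunc}
  Let $1\le L<\infty$ and $K:=L^2d$. Suppose that $g$ is $L$-Lipschitz,
  dominates the payoff \eqref{eq:f}, and satisfies
  $v_g(T,0)\le\delta\sqrt d$. Then $\tilde g:=(1+g)\wedge K$ belongs to
  $\cG_K$, and
  \[
    v_{\tilde g}(T,0)\le v_g(T,0)+1,\qquad
    v_{\tilde g}\ge\delta\sqrt d-C\quad\text{on }[0,T]\times\cC .
  \]
\end{lemma}
\begin{proof}
  Domination at $s=0$ gives $g\ge0$, so $\tilde g\in\cG_K$. The first
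  inequality is clear. We have
  $g(0)\le v_g(T,0)+L\bs\sqrt{dT}\le CL\sqrt d$, and hence
  $\cE^+[g(y+X_s)^2]\le CL^2d$ for $y\in S$ and $s\le T$. The second
  inequality now follows from $\tilde g\ge g-g^2/K$.
\end{proof}

\section{Bachelier Model}
\label{sec:lin}

\subsection{Setup}
In this section $\us=\bs=\sigma$. Rescaling both space and payoffs by
$\sigma\sqrt T$ preserves Lipschitz constants, so we assume $\sigma=T=1$.
Then $v_g(s,\cdot)=P_sg$, where $P_sg:=g*\gamma_s$ is the heat semigroup.

\subsection{Lower bounds}
Take $a=r=\frac12$ in Section~\ref{sec:codes}. Then $b=1$ and
$\sqrt a\,e^{-\kappa_0}=\frac12$.

\begin{proof}[Proof of Theorem~\ref{thm:lin}(i)]
  The upper bound is Proposition~\ref{prop:upper}(i). Given
  $0<\delta<\frac12$, choose $\kappa>\kappa_0$ and $\eps$ such that
  Lemma~\ref{lem:avoid} applies. For large $d$, fix a sample for which
  the conclusions of that lemma and of Lemma~\ref{lem:cover}(i) hold.
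  For $g$ and $\tilde g$ as in Lemma~\ref{lem:trunc}, with $L=L_d$,
  \[
    (\delta\sqrt d-C)\mu(S)\le\int P_r\tilde g\dd\mu
    \le\int\tilde g\dd\gamma_1+L_d^2d\,e^{-cd}\le v_g(1,0)+2 .
  \]
  Every other $L_d$-Lipschitz dominating payoff costs more than
  $\delta\sqrt d$. Hence $\pi_f(L_d)-u_f\ge(\delta-o(1))\sqrt d$. Let
  $\delta\uparrow\frac12$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lin}(ii)]
  Let $0<\delta<1/(2\sqrt e)$. For every small $\eps$ there is $\kappa$
  such that both Lemma~\ref{lem:avoid} and Lemma~\ref{lem:cover}(ii)
  apply. Fix a sample as in these lemmas. Any Borel function $g$ that
  dominates $f$ is non-negative, so
  \[
    \delta\sqrt d\,\mu(S)\le\int_SP_rg\dd\mu
    =\int g(x)\int_S\ell(x,y)\,\mu(\mathrm dy)\,\gamma_1(\mathrm dx)
    \le(1+2\eps)\,v_g(1,0).
  \]
  Since $u_f\le d^{1/3}$, the claim follows by letting $d\to\infty$, then
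  $\eps\downarrow0$, and then $\delta\uparrow1/(2\sqrt e)$.
\end{proof}

At the cost of a factor of order $\sqrt{\log d}$, the random payoff can
be replaced by an explicit analytic one. We use the discrete Gaussian
measure familiar from \cite{MR07}.

\begin{proposition}
  Let $d\ge2$, $\omega:=3\sqrt{\log d}$ and
  $f(x):=-\frac1{\omega\sqrt d}\sum_{i=1}^d\cos(\omega x_i)$. Then $f$ is
  $1$-Lipschitz and $u_f\le1$, whereas
  \[
    \pi_f(\infty)\sim\max f=\tfrac13\sqrt{d/\log d}\qquad(d\to\infty).
  \]
\end{proposition}
\begin{proof}
  We have $|\nabla f|\le1$, $\Delta f=-\omega^2f$ and $f(0)<0$. By It\^o's
  formula, $f^+(X_t)^2-t$ is a supermartingale started at $0$. Thus
  $u_f\le1$.

  The maximum $m$ of $f$ is attained on $h(\Z+\frac12)^d$, where
  $h:=2\pi/\omega$. Let $\nu$ give mass $h^d\varphi_{1/2}(y)$ to each point
  $y$ of this set. Use the identity
  $\varphi_{1/2}(y)\varphi_{1/2}(x-y)=\varphi_1(x)\varphi_{1/4}(y-x/2)$ and
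  Poisson summation in each coordinate. This shows that the density of
  $\nu*\gamma_{1/2}$ with respect to $\gamma_1$ is
  $(1+O(e^{-\omega^2/8}))^d=1+o(1)$, uniformly on $\R^d$. In particular
  $\nu(\R^d)=1+o(1)$. If $g$ dominates $f$, then $g+m\ge0$ and
  \[
    2m\,\nu(\R^d)\le\int P_{1/2}(g+m)\dd\nu\le(1+o(1))\,(v_g(1,0)+m).
  \]
  So $\pi_f(\infty)\ge(1-o(1))m$. The constant $m$ dominates $f$, which
  gives the other inequality.
\end{proof}

\subsection{Payoffs with unrestricted Lipschitz constant}
For $\rho\in(0,1)$ let $U_\rho G(z):=P_{1-\rho^2}G(\rho z)$ be the
Ornstein-Uhlenbeck operator. Its kernel $k_\rho$ with respect to
$\gamma_1$ is positive, symmetric and continuous, and
$U_\rho=U_{\sqrt\rho}^2$. The following is the classical equilibrium
measure argument of potential theory, applied to this kernel. Norms are
taken in $L^2(\gamma_1)$.

\begin{lemma}\label{lem:cap}
  Let $A\subset\R^d$ be compact, and let $\psi\in L^2(\gamma_1)$ satisfy
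  $U_{\sqrt\rho}\psi\ge1$ on $A$. There is a smooth, compactly supported
  $G\ge0$ with $U_\rho G\ge1$ on $A$ and
  $\int G\dd\gamma_1\le2\|\psi\|^2$.
\end{lemma}
\begin{proof}
  We may assume $A\ne\emptyset$. Let $\nu$ minimize
  $\iint k_\rho\dd\nu\dd\nu$ over probability measures on $A$, and let $J$
  be the minimum. Differentiating along $(1-t)\nu+t\delta_z$ at $t=0$
  gives $\int k_\rho(z,\cdot)\dd\nu\ge J$ for all $z\in A$. By the
  Cauchy-Schwarz inequality,
  \[
    1\le\int U_{\sqrt\rho}\psi\dd\nu
    \le\|\psi\|\,\Big\|\int k_{\sqrt\rho}(z,\cdot)\,\nu(\mathrm dz)\Big\|
    =\|\psi\|\sqrt J .
  \]
  Mollify $\nu$ to a probability measure $\nu'$ with a smooth, compactly
  supported density, such that $\int k_\rho(z,\cdot)\dd\nu'\ge J/2$ on
  $A$. Take $G:=\frac2J\,\mathrm d\nu'/\mathrm d\gamma_1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lin}(ii)]
  Let $f$ be $1$-Lipschitz. After subtracting a constant, $u_f=0$. Then
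  $\int f\dd\gamma_t\le0$ for all $t\in[0,1]$. In particular $f(0)\le0$,
  so $f(y)\le|y|$. Let $d\ge72$, $0<\eps<1/100$ and
  \[
    \Lambda:=\big(\tfrac4{27}(1+27\eps)d\big)^{1/2}+\eps\sqrt d+1 .
  \]
  For $r\in\frac1d\N\cap[\frac19,\frac89]$ and $\rho:=\sqrt{1-r}$ define
  \begin{align*}
    A_r&:=\{z\colon|z|^2\le(1+27\eps)d,\ f(\rho z)\ge\Lambda\},\\
    \psi_r(x)&:=\big(f(\rho^{3/2}x)-\eps\sqrt d\big)^+ .
  \end{align*}
  Gaussian concentration gives $\|\psi_r\|^2\le2e^{-\eps^2d/2}$. For
  $z\in A_r$ and $Z\sim\gamma_1$,
  \begin{align*}
    \EE\big|\rho^{3/2}(\sqrt\rho\,z+\sqrt{1-\rho}\,Z)-\rho z\big|^2
    &=\rho^2(1-\rho)^2|z|^2+\rho^3(1-\rho)d\\
    &\le\rho^2(1-\rho)(1+27\eps)d .
  \end{align*}
  Since $\rho^2(1-\rho)\le\frac4{27}$, it follows that
  $U_{\sqrt\rho}\psi_r\ge1$ on $A_r$. Let $G_r$ be the function given by
  Lemma~\ref{lem:cap}, and put
  \[
    g(x):=\Lambda+f^+(x)+(1+\tfrac1\eps)\big(|x|+1-\sqrt d\big)^+
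    +2e^5\sqrt d\,\sum_rG_r(x).
  \]
  This is a Lipschitz function, and all four terms are non-negative. By
  the Poincar\'e inequality and \eqref{eq:norm},
  \begin{equation}\label{eq:price}
    v_g(1,0)\le\Lambda+1+2(1+\tfrac1\eps)+8e^5d^{3/2}e^{-\eps^2d/2}.
  \end{equation}

  We check that $P_sg(y)\ge f(y)$ for $s\in[0,1]$. Let
  $m:=(|y|^2+sd)^{1/2}$. If $f(y)\le\Lambda$ there is nothing to show. If
  $s\le\frac18$, the first two terms suffice, because
  $\Lambda\ge\sqrt{d/8}$. If $m\ge(1+\eps)\sqrt d$, then by
  \eqref{eq:norm} the third term contributes at least
  $(1+\frac1\eps)(m-\sqrt d)\ge m\ge f(y)$.

  In the remaining case $s>\frac18$ and
  $\frac4{27}d<|y|^2\le(1-s+3\eps)d$, which forces $s<\frac89$. So
  $r:=\lfloor sd\rfloor/d$ lies in $[\frac19,\frac89]$, and
  $y/\rho\in A_r$ because $\rho^2\ge\max\{1-s,\frac19\}$. Moreover
  $\varphi_s\ge(r/s)^{d/2}\varphi_r\ge e^{-5}\varphi_r$. Therefore
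  \[
    P_sG_r(y)\ge e^{-5}\,U_\rho G_r(y/\rho)\ge e^{-5},
  \]
  and the fourth term contributes at least $2\sqrt d\ge f(y)$.

  Thus $g$ dominates $f$. The bound \eqref{eq:price} does not depend on
  $f$. Divide it by $\sqrt d$, let $d\to\infty$, and then let
  $\eps\downarrow0$.
\end{proof}

\section{Uncertain Volatility}
\label{sec:nonlin}

\subsection{Setup}
We return to general $\us\le\bs$ and keep the notation of
Section~\ref{sec:codes}. Fix $s_1\in(0,T)$ and consider the embedded
payoff formed with the maturities from $s_1$ on,
\[
  F_g(y):=\min_{s_1\le s\le T}v_g(s,y).
\]
The next result says that these functions cannot distinguish the random
code from the Gaussian measure. It is proved in
Subsection~\ref{ssec:proofs}.

\begin{proposition}\label{prop:lln}
  Let $r<\us^2s_1$ and $\kappa>\kappa_0=\frac12\log(1+a/r)$. Let
  $K=K_d\ge d$ satisfy $\log K=o(d^{1/3})$. There is a sequence
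  $\eta_d\to0$ such that, with high probability,
  \[
    \sup_{g\in\cG_K}\left|\frac{\int F_g\dd\mu}{\int F_g\dd\gamma_a}-1\right|
    \le\eta_d .
  \]
\end{proposition}

\subsection{The embedding error of the games}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Only the lower bound remains, and for it we assume just $L_d\ge1$ and
  $\log L_d=o(d^{1/3})$. Put $\sigma_+:=\bs$ and $\sigma_-:=\us$, so that
  $c_\pm=\us\sigma_\pm/(\us+\sigma_\pm)$. Choose
  \[
    s_1:=\frac{\sigma_\pm}{\us+\sigma_\pm}\,T,\qquad
    a:=\sigma_\pm^2(T-s_1).
  \]
  We claim that every Lipschitz $g$ satisfies
  \begin{equation}\label{eq:origin}
    v_g(T,0)\ge\int F_g\dd\gamma_a .
  \end{equation}
  For the sign $+$, apply \ref{p:dpp} at time $T-s_1$ and use the constant
  volatility $\bs$. For the sign $-$, note that $\tau_a\le T-s_1$. Then
  \ref{p:dpp} and \ref{p:clock} give
  $v_g(T,0)=\cE^-[v_g(T-\tau_a,B_a)]\ge\int F_g\dd\gamma_a$.

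  We have $a=\sigma_\pm c_\pm T$ and $\us^2s_1=\us c_\pm T$. Hence
  \[
    \sqrt a\,e^{-\kappa_0}=\sqrt{\frac{ar}{a+r}}\longrightarrow c_\pm\sqrt T
    \qquad\text{as }r\uparrow\us^2s_1 .
  \]
  Given $0<\delta<c_\pm\sqrt T$, we can therefore choose $r$, $\kappa$ and
  $\eps$ such that both Lemma~\ref{lem:avoid} and
  Proposition~\ref{prop:lln} apply, the latter with $K=L_d^2d$. For large
  $d$ fix a sample for which their conclusions hold, and let $f$ be the
  payoff \eqref{eq:f}. For $g$ and $\tilde g$ as in
  Lemma~\ref{lem:trunc}, inequality \eqref{eq:origin} yields
  \[
    (\delta\sqrt d-C)\mu(S)\le\int F_{\tilde g}\dd\mu
    \le(1+\eta_d)\int F_{\tilde g}\dd\gamma_a
    \le(1+\eta_d)\,(v_g(T,0)+1).
  \]
  Every other $L_d$-Lipschitz dominating payoff costs more than
  $\delta\sqrt d$. Since $u_f\le d^{1/3}$, we conclude that
  \begin{equation}\label{eq:gap}
    \pi_f(L_d)-u_f\ge(\delta-o(1))\sqrt d .
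  \end{equation}
  Let $\delta\uparrow c_\pm\sqrt T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}]
  Take $f$ as in \eqref{eq:gap}. Let $\tilde f$ be $L_d$-embedded by means
  of $g$, and suppose that $\eta:=\sup|f-\tilde f|$ is finite. Then
  $g+\eta$ dominates $f$, so
  \[\pi_f(L_d)\le u_{\tilde f}+\eta\le u_f+2\eta .\]
  By \eqref{eq:gap}, $\eta\ge(\frac12-o(1))\delta\sqrt d$. The constant
  $\frac12\delta\sqrt d$ gives the matching upper bound.
\end{proof}

\subsection{Proofs}\label{ssec:proofs}
We first show that a short period of control has little effect. The
spatial estimate \eqref{eq:hamilton} below is a controlled version of
Richard Hamilton's gradient bound \cite{H93}. We derive it by a change of
measure, in the manner of \cite{ATW}.

\begin{lemma}\label{lem:time}
  Let $s_0\in(0,T)$ and $e\le K\le e^{d/2}$. For all $g\in\cG_K$,
  $x\in\R^d$ and $s,s'\in[s_0,T]$,
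  \[
    v_g(s',x)\le\Big(\exp\big(C|s-s'|\sqrt{d\log K}\big)+e^{-d/2}\Big)\,v_g(s,x).
  \]
\end{lemma}
\begin{proof}
  We begin by showing that, for $s>0$ and $z\ne0$,
  \begin{equation}\label{eq:hamilton}
    |\log v_g(s,x+z)-\log v_g(s,x)|\le\alpha\sqrt{2\log K},
    \qquad\alpha:=\frac{|z|}{\us\sqrt s}.
  \end{equation}
  Let $\PP\in\cP$ and $N:=\int_0^s(s\sigma_t^2)^{-1}z\cdot\mathrm dX_t$.
  Its quadratic variation satisfies $\langle N\rangle\le\alpha^2$. Let
  $\QQ$ have density $D:=\exp(N-\frac12\langle N\rangle)$ with respect to
  $\PP$. By Girsanov's theorem, the law of $X'_t:=X_t-(t\wedge s)z/s$
  under $\QQ$ belongs to $\cP$. Put
  \[\xi:=g(x+X_s)=g(x+z+X'_s).\]
  For $q>1$ we have $\|D\|_{L^q(\PP)}\le e^{(q-1)\alpha^2/2}$. Since
  $1\le\xi\le K$, H\"older's inequality gives
  \[
    \EE^\QQ[\xi]\le e^{(q-1)\alpha^2/2}K^{1/q}\,\EE^\PP[\xi].
  \]
  For $q=1+\sqrt{2\log K}/\alpha$ the factor is at most
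  $e^{\alpha\sqrt{2\log K}}$. Under $\QQ$, the density $1/D$ is a
  stochastic exponential with the same quadratic variation, so the
  inequality also holds with $\PP$ and $\QQ$ exchanged. For the sign $-$
  take the infimum over $\PP$ in the first inequality. For the sign $+$
  take the supremum in the second. In each case we get one side of
  \eqref{eq:hamilton}. The other side follows on replacing $(x,z)$ by
  $(x+z,-z)$.

  Now let $w:=v_g(s_0/2,\cdot)$. Its logarithm is
  $C\sqrt{\log K}$-Lipschitz. By \ref{p:dpp} and \ref{p:scale},
  \[
    v_g(s,x)=\cE\big[w\big(x+\sqrt{s-s_0/2}\,X_1\big)\big],
  \]
  and likewise for $s'$. On the event $\{|X_1|^2\le8\bs^2d\}$, the ratio
  of the two integrands is at most $\exp(C|s-s'|\sqrt{d\log K})$. Apply
  \ref{p:clock} with $\psi(x)=\exp(|x|^2/(4\bs^2))$. It shows that the
  complement has probability at most $2^{d/2}e^{-2d}\le e^{-d}$ under
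  every $\PP\in\cP$. So the complement contributes at most
  $Ke^{-d}\le e^{-d/2}v_g(s,x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
  Throughout, $d$ is large and all estimates are uniform in $g\in\cG_K$.
  Put $s_0:=\frac12(s_1-r/\us^2)>0$ and $h:=d^{-2/3}$. Let $\Pi$ be an
  $h$-net of $[2s_0,T]$ with $O(d^{2/3})$ points. For $t\in\Pi$ set
  \[\phi_{g,t}:=P_h[v_g(t,\cdot)].\]

  \emph{Step 1: freezing the control.} Let $s\in[2s_0,T]$ and $t\in\Pi$
  with $|s-t|\le h$. By \ref{p:dpp},
  $v_g(s,x)=\cE[v_g(s-\tau_h,x+B_h)]$. Here $s-\tau_h\ge s_0$ and
  $|s-\tau_h-t|\le Ch$. Since $h\sqrt{d\log K}\to0$, Lemma~\ref{lem:time}
  allows us to replace $s-\tau_h$ by $t$ at the cost of a factor
  $\theta=\theta_d\to1$. The law of $B_h$ is $\gamma_h$ under every
  $\PP\in\cP$, so
  \begin{equation}\label{eq:freeze}
    \theta^{-1}\phi_{g,t}\le v_g(s,\cdot)\le\theta\,\phi_{g,t}.
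  \end{equation}

  \emph{Step 2: a finite partition of $\cG_K$.} Let
  $\beta:=d^{-1/3}\log K\to0$ and $k:=\lceil d\sqrt\beta\rceil=o(d)$. Then
  $hk\ge\beta^{-1/2}\log K$. By \eqref{eq:hermite}, the distance in
  $L^2(\gamma_b)$ from $\phi_{g,t}$ to its projection on the polynomials of
  degree at most $k$ is bounded by
  \[
    K(1+h/b)^{-k/2}\le Ke^{-hk/(4b)}\le1/K\le1/d .
  \]
  These polynomials form a space of dimension
  $n=\binom{d+k}{k}=e^{o(d)}$. The projection lies in the ball of radius
  $K$ of this space, which is covered by $(3Kd)^n$ balls of radius $1/d$.
  Hence $\cG_K$ can be partitioned, independently of the sample, into at
  most
  \[(3Kd)^{n|\Pi|}=\exp(e^{o(d)})\]
  classes such that $\|\phi_{g,t}-\phi_{g',t}\|_{L^2(\gamma_b)}\le4/d$ for
  all $t\in\Pi$ whenever $g$ and $g'$ are in the same class.

  \emph{Step 3: comparison within a class.} For such $g$ and $g'$ let
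  $\zeta:=\max_{t\in\Pi}|\phi_{g,t}-\phi_{g',t}|$. Then $\zeta\le K$ and
  $\int\zeta\dd\gamma_b\le4|\Pi|/d=o(1)$. By \eqref{eq:freeze},
  \[
    v_g(s,\cdot)\le\theta^2v_{g'}(s,\cdot)+\theta\zeta,
    \qquad s\in[2s_0,T].
  \]
  For $s\in[s_1,T]$ we have $s-\tau_r\in[2s_0,T]$. Apply \ref{p:dpp} at
  $\tau_r$. The function $\zeta$ does not depend on time, and the law of
  $B_r$ does not depend on the control. Therefore
  $v_g(s,\cdot)\le\theta^2v_{g'}(s,\cdot)+\theta P_r\zeta$ for
  $s\in[s_1,T]$, and so
  \begin{equation}\label{eq:class}
    F_g\le\theta^2F_{g'}+\theta P_r\zeta .
  \end{equation}
  The same holds with $g$ and $g'$ exchanged. On the event of
  Lemma~\ref{lem:cover}(i),
  \[
    \int P_r\zeta\dd\gamma_a=\int\zeta\dd\gamma_b=o(1),\qquad
    \int P_r\zeta\dd\mu\le\int\zeta\dd\gamma_b+Ke^{-cd}=o(1).
  \]
  Since $F_g,F_{g'}\ge1$, \eqref{eq:class} shows that on this event the
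  integrals of $F_g$ and $F_{g'}$ agree up to a factor $1+o(1)$, both
  under $\mu$ and under $\gamma_a$.

  \emph{Step 4: a union bound.} Choose one representative $g'$ of each
  class, independently of the sample. By Hoeffding's inequality,
  \[
    \PP\Big[\Big|\int F_{g'}\dd\mu-\int F_{g'}\dd\gamma_a\Big|>\frac1d\Big]
    \le2\exp\Big(-\frac{2M}{K^2d^2}\Big).
  \]
  We have $M/(Kd)^2=e^{(\kappa-o(1))d}$, and there are only
  $\exp(e^{o(d)})$ representatives. So with high probability none of these
  events occurs. Together with Step 3 this proves the proposition.
\end{proof}

\appendix
\section{Notation}
\label{sec:notation}
We write $|\cdot|$ for the Euclidean norm, to which all Lipschitz
constants refer, and $\|\cdot\|_1$ for the total variation norm. The
positive constants $c$ and $C$ may change from line to line. They may
depend on the fixed parameters $T,\us,\bs,a,r,\kappa,\delta,\eps,s_0,s_1$,
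but not on $d$, $K$, $L$, the sample or the payoffs.

The following facts are standard; see \cite{B98}. Let $Z\sim\gamma_1$. If
$F$ is $1$-Lipschitz, then $F(Z)$ has variance at most $1$ (Poincar\'e
inequality), and $\PP[F(Z)\ge\EE F(Z)+t]\le e^{-t^2/2}$ for $t\ge0$
(Gaussian concentration). The first fact implies
\begin{equation}\label{eq:norm}
  \EE|y+\sqrt sZ|\ge(|y|^2+sd)^{1/2}-\sqrt s,\qquad
  \EE\big[(|Z|-\sqrt d)^+\big]\le1 .
\end{equation}
The operator $P_h$ maps each orthonormal Hermite polynomial of degree $j$
for $\gamma_{b+h}$ to $(1+h/b)^{-j/2}$ times the corresponding one for
$\gamma_b$. Hence, if $Q_k$ is the orthogonal projection in
$L^2(\gamma_b)$ on the polynomials of degree at most $k$,
\begin{equation}\label{eq:hermite}
  \|P_hF-Q_kP_hF\|_{L^2(\gamma_b)}
  \le(1+h/b)^{-k/2}\,\|F\|_{L^2(\gamma_{b+h})}.
\end{equation}

\end{document}
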